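# Evolutionary Prediction Games With Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When user groups grow with the accuracy they receive, retraining an optimal classifier on the current population promotes competitive exclusion. Deployed classifiers, however, are usually trained on data from past populations. We ask which ways of weighting past data preserve exclusion, and give an exact answer for replicator dynamics: exclusion holds in every game and at every retraining interval if and only if older data never weighs more than newer data. Under such weights, every attractor contains a single-group equilibrium, and in generic games with finitely many classifiers every trajectory has a single survivor. Under any other weights, the Bayes-optimal classifier can sustain an attracting cycle on which all groups survive. Two groups are never enough for this. Three are enough whenever the classifier is trained on a snapshot at least two rounds old, however short the rounds are. Stable coexistence is therefore possible with unlimited data and compute.

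## 1 Introduction

A prediction service and its users shape each other. Groups that receive accurate predictions tend to grow, and larger groups have more influence on the next model. Saig and Rosenfeld [1] formalized this loop as an *evolutionary prediction game*. They proved that an oracle classifier, which maximizes accuracy exactly, induces competitive exclusion: among non-equivalent groups, only single-group states are stable. Their routes to stable coexistence all give up accuracy maximization, through a surrogate loss, interpolation of noisy labels, or deliberate reweighting of groups.

Their analysis assumes that training data comes from the current population only, which they list as a limitation. In practice, platforms pool several months of logs, wait for labels to arrive, and take time to release a model. Even a perfect learner is then fitted to a population that has since changed.

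It is not obvious that this should matter. An oracle rewards whichever groups are common in its training data, so the feedback is positive, and a delay might merely postpone the takeover. We ask whether the age of the data can, on its own, prevent exclusion.

**Contributions.** We describe a data pipeline by its *memory*, the vector of weights it gives to data of each age. A memory is *fading* if these weights do not increase with age. Our main result is that fading memories are exactly the ones that guarantee exclusion.

For fading memories, we rule out stable coexistence whether it is stationary, periodic, or chaotic. We also bound the speed of extinction, and show that generic games have a single survivor from every initial condition (Theorem 1). For every other memory, we construct a problem whose Bayes-optimal classifier has an attracting coexistence cycle (Theorem 2). Finally, we show that two groups can never coexist stably (Proposition 1), whereas for typical pipelines with a delay of at least two rounds, three groups can do so at every retraining interval (Theorem 3).

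### 1.1 Related Work

**Retraining and user populations.** The tendency of risk minimization to amplify group disparities is studied in [1–4]. Our starting point is Theorem 1 of [1] and its observation that optimal accuracy is convex in the population state. In performative prediction, Khorsandi et al. [5] show that pooling past snapshots can improve convergence under bounded sensitivity. Shekhtman and Dean [6] show that memory ensures convergence when strategic users choose among services. These two works concern convergence of retraining, whereas we ask which groups survive.

**Delays in evolutionary games.** Delays are known to destabilize a stable mixed equilibrium and produce oscillations around it [7, 8]. In those models the game already favors coexistence. In oracle games it does not, so the delay has to create the stability. Delayed adaptation is known to support coexistence in spatially structured populations [9], and the general idea that cycles can evade competitive exclusion goes back to Armstrong and McGehee [10].

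**Cycles in control and optimization.** The monotonicity condition, and the identity behind Theorem 1, are related to the multiplier theory of Zames and Falb [11]. Kharitenko and Scherer [12] show that this multiplier test is exact for linear systems with a convex-gradient feedback when the dimension is unrestricted. Cycles of the heavy-ball method are constructed in [13, 14]. From [12, 14] we borrow the idea of prescribing a symmetric cycle and fitting a convex function to it. Our dynamics *ascend* a convex function, so curvature separates nearby trajectories, and the main additional step is to make the cycle attracting.

## 2 Setting

We use the framework of [1]. There are $K$ groups with fixed feature-label distributions $D_1,\dots,D_K$. A population state is a point $q$ of the simplex $\Delta^K$, whose vertices are $e_1,\dots,e_K$. The accuracy of a classifier $h$ on $D_k$ is $\mathrm{acc}_k(h)$.

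**Oracle games.** Given a class $\mathcal H$, the oracle $h_q\in\mathcal H$ maximizes accuracy on $\sum_kq_kD_k$. We assume that a maximizer exists, and fix a tie-breaking rule. If $\mathcal H$ contains all classifiers, the oracle is Bayes-optimal, and we speak of a *Bayes game*. Fitness is $F_k(q)=\mathrm{acc}_k(h_q)$, and optimal accuracy is $f(q)=q\cdot F(q)$. By optimality,

$$q\cdot F(q')\le f(q)\qquad\text{for all }q,q'. \tag{1}$$

The function $f$ is convex and continuous, but $F$ need not be continuous. We call a game *generic* if $\mathcal H$ is finite and the $K|\mathcal H|$ numbers $\mathrm{acc}_k(h)$ are linearly independent over $\mathbb Q$. Almost every finite accuracy table has this property.

**Memory.** A memory is a probability vector $w=(w_0,\dots,w_L)$ with $w_L>0$, where $w_s$ is the weight of data that is $s$ rounds old. We set $w_{-1}=w_{L+1}=0$. The memory is *fading* if $w_0\ge w_1\ge\dots\ge w_L$. Sliding windows and truncated exponential discounting are fading. A *pure lag*, where $w_L=1$ and $L\ge1$, is not.

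**Dynamics.** Each round lasts $\eta>0$ units of time. At its start the oracle is trained on the remembered data. It then stays deployed while the population follows the replicator equation. Integrating over the round gives

$$q^t=\sum_{s=0}^Lw_sp^{t-s},\qquad a^t=F(q^t),\qquad p_k^{t+1}=\frac{p^t_ke^{\eta a_k^t}}{\sum_jp^t_je^{\eta a^t_j}}. \tag{2}$$

This defines a map $T$ on the space $(\Delta^K)^{L+1}$ of *histories* $(p^t,\dots,p^{t-L})$. A *launch* is a constant initial history $(p^0,\dots,p^0)$. A *single-group state* is a constant history at a vertex.

**Outcomes.** Systems with memory may never come to rest, so we use a notion of stability that does not refer to equilibria.

**Definition 1 (Stable coexistence).** A *trapping region* is a nonempty, relatively open set $U$ of histories with $\overline{T(U)}\subseteq U$. The system has *stable coexistence* if some trapping region contains no single-group state.

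Our exclusion results rule out this broad notion, while our constructions achieve a much more specific one. An *attracting coexistence cycle* is a periodic orbit on which all shares are positive, near which $T$ is smooth, and whose linearized return map has spectral radius below one. Such a cycle has arbitrarily small trapping neighborhoods.

## 3 Competitive Exclusion Under Fading Memory

We begin with pipelines that weakly prefer recent data.

**Theorem 1.** *Let $w$ be fading. For every oracle game and every $\eta>0$:*

1. ***Accuracy:*** *From any launch, $f(q^t)\ge\frac1t\sum_{s<t}f(q^s)\ge f(p^0)$ for all $t\ge1$.*
2. ***Extinction:*** *From any launch, $\min_kp_k^t\le\exp\big(-\eta t\,(f(p^0)-\min f)\big)$.*
3. ***Competitive exclusion:*** *Every trapping region contains a single-group state that is a Nash equilibrium of $F$.*
4. ***Single survivor:*** *If the game is generic, every trajectory converges exponentially fast to a single-group state.*

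**Proof sketch.** We track the logarithmic growth of the population, minus the average Kullback–Leibler divergence from the remembered states to the current one. In each round, this quantity gains $\eta f(q^t)$ plus a sum of divergences with coefficients $w_s-w_{s+1}$. These coefficients are nonnegative exactly when the memory fades. Optimality of the oracle bounds the same quantity by $\eta tf(q^t)$, and all four claims follow from these two facts. The use of running averages resembles the analysis of fictitious play in games with identical interests [15]. The proof is in Appendix A.1.

**Interpretation.** Keeping the data of a shrinking group for longer may look like a way to protect it. If the weights fade, this cannot produce stable coexistence. The extinction bound does not even depend on the length of the memory.

## 4 Coexistence From Stale Data

### 4.1 Memories That Do Not Fade

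The condition in Theorem 1 cannot be weakened. A single increase in the weights, however small, allows exclusion to fail.

**Theorem 2.** *Let $w$ be a memory that is not fading. There exist $K$ and $\eta_0$ such that, for every $\eta\ge\eta_0$, some Bayes game with $K$ groups and finitely many labels has an attracting coexistence cycle.*

**Proof sketch.** We arrange for groups to peak in turn. When the data from a group's peak reaches the age at which its weight rises, the group gets a boost. When that data expires, the group declines sharply and then recovers slowly. This schedule is consistent with an oracle, with strict inequalities, so we remain free to choose the curvature of $f$ at each training distribution.

Convexity requires that a perturbation be pushed at an acute angle to the perturbation *seen in the training data*. With stale data, the two can point in opposing directions, and the push can then cancel the perturbation. We choose curvatures that cancel every perturbation to first order. See Appendices A.3 and A.4.

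Together, the two theorems give the characterization.

**Corollary 1.** *For a memory $w$, the following are equivalent:*

1. *$w$ is fading.*
2. *No oracle game has stable coexistence, for any $\eta>0$.*
3. *In every generic game and for every $\eta>0$, every trajectory converges to a single-group state.*

The proof is in Appendix A.6.

### 4.2 The Number of Groups

Theorem 2 uses many groups and long rounds. The effect is indeed absent from two-group models.

**Proposition 1.** *If $K=2$, no oracle game has stable coexistence, for any memory and any $\eta>0$.*

When the newest data is unavailable, one more group typically suffices, and the rounds can be arbitrarily short.

**Theorem 3.** *Let $\eta>0$ be arbitrary.*

1. ***Pure lags:*** *For every pure lag $L\ge2$, some three-group Bayes game has an attracting coexistence cycle of period $4L+2$. The cycle attracts every launch sufficiently close to $(\frac13,\frac13,\frac13)$.*
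2. ***Delayed pipelines:*** *For every $L\ge3$ and Lebesgue-almost every memory $(0,0,w_2,\dots,w_L)$, some three-group Bayes game has an attracting coexistence cycle.*

*In both cases, all shares on the cycle can be kept arbitrarily close to $\frac13$.*

The proofs are in Appendices A.2 and A.5.

**Interpretation.** Exclusion by oracles can fail under an arbitrarily short delay $\eta L$. The resulting coexistence, unlike that induced by the hinge loss in [1], is never mutualistic. Indeed, if all shares stay bounded away from zero, then (2) forces the differences between the groups' time-averaged accuracies to vanish. A minimizer $p^*$ of $f$ satisfies $p^*\cdot a^t\le\min f$ by (1). Hence the long-run accuracy of group $k$ is at most $\min f\le f(e_k)$, and $f(e_k)$ is what it would receive alone.

## 5 Discussion

Whether an optimal learner must exclude groups is decided by the order of the weights it gives to past data. A waiting period for labels changes this order, while lengthening a sliding window does not.

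Our results concern replicator dynamics, which is narrower than the family of dynamics treated in [1]. The coexistence theorems are existence results: the games depend on $w$ and $\eta$, and the basins of attraction may be small. In Theorem 2 one group holds most of the population, and we do not claim that the cycle is reachable from a launch. For a general non-fading memory, we leave open the fewest groups and the shortest rounds that permit coexistence.

## A Deferred Proofs

### A.1 Fading Memory

The support of $p^t$ never changes, so after $L$ rounds all entries of a history have the same support. By restricting to that face, we may assume that $p^0$ has full support. Define

$$x^t=\log p^0+\eta\sum_{0\le s<t}a^s,\qquad \psi(x)=\log\sum_ke^{x_k},\qquad W_t=\psi(x^t)-\sum_sw_s\,\mathrm{KL}(p^{t-s}\|p^t).$$

Then $\log p^t_k=x^t_k-\psi(x^t)$ and $\psi(x^0)=0$.

**Lemma 1.** *For every memory and every $t\ge0$,*

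$$W_t\le\eta tf(q^t),\qquad W_{t+1}-W_t=\eta f(q^t)+\Gamma_t,$$

*where $\Gamma_t=\sum_{s=0}^L(w_s-w_{s+1})\,\mathrm{KL}(p^{t-s}\|p^{t+1})$.*

*Proof.* For any state $p$ and any $\tau\ge0$, we have $\psi(x^\tau)-\mathrm{KL}(p\|p^\tau)=p\cdot x^\tau+\mathrm{Ent}(p)$, where $\mathrm{Ent}$ is entropy. Average over $p=p^{t-s}$ with weights $w_s$, and compare with the case $\tau=t$:

$$W_t+q^t\cdot(x^\tau-x^t)=\psi(x^\tau)-\sum_sw_s\,\mathrm{KL}(p^{t-s}\|p^\tau).$$

For $\tau=0$ the right side is nonpositive, so $W_t\le\eta\sum_{s<t}q^t\cdot a^s\le\eta tf(q^t)$ by (1). For $\tau=t+1$ the left side is $W_t+\eta f(q^t)$. Subtracting this equation from

$$W_{t+1}=\psi(x^{t+1})-\sum_{s=0}^Lw_{s+1}\mathrm{KL}(p^{t-s}\|p^{t+1})$$

gives the identity. ∎

*Proof of Theorem 1.* Since $w$ is fading, $\Gamma_t\ge0$ and $w_0,\dots,w_L>0$.

**Accuracy.** At a launch, $W_0=0$. Lemma 1 gives $\eta\sum_{s<t}f(q^s)\le W_t\le\eta tf(q^t)$, which is the first inequality. It implies that the running average is nondecreasing, which gives the second.

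**Extinction.** Let $p^*$ minimize $f$. By (1), $p^*\cdot x^t\le\eta t\min f$. Also, $\psi(x^t)\ge W_t\ge\eta tf(p^0)$. The claim follows because $\min_k\log p_k^t\le p^*\cdot x^t-\psi(x^t)$.

**Competitive exclusion.** Let $U$ be a trapping region, and let $J$ be a support of minimum size among the current states of histories in $U$. Let $\Delta^J$ be the corresponding face, and put $U_J=U\cap(\Delta^J)^{L+1}$. This set is nonempty, and is a trapping region for the dynamics on the face. By minimality, all its current states have support exactly $J$.

Let $p^*$ minimize $f$ on $\Delta^J$, and define a continuous function on $U_J$ by

$$V(p^0,\dots,p^{-L})=\mathrm{KL}(p^*\|p^0)-\sum_sw_s\,\mathrm{KL}(p^{-s}\|p^0).$$

Along a trajectory, $V$ equals $W_t-p^*\cdot x^t-\mathrm{Ent}(p^*)$. Its increment is $\eta(f(q^t)-p^*\cdot a^t)+\Gamma_t$, which is nonnegative by (1). Thus $V\circ T\ge V$, and the maximum of $V$ on the compact set $\overline{T(U_J)}$ is also its maximum on the relatively open set $U_J$.

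Consider a maximizer. For fixed $p^0$, the function $V$ is concave in the older states, and is uniquely maximized when they all equal $p^0$. The maximizer is therefore a constant history. On constant histories $V=\mathrm{KL}(p^*\|p)$. If $|J|\ge2$, choose distinct $j,k\in J$ with $p_k^*>0$. The second derivative of $\mathrm{KL}(p^*\|p)$ in direction $e_j-e_k$ is $p_j^*/p_j^2+p^*_k/p_k^2>0$, contradicting maximality. Hence $|J|=1$, and $U$ contains a single-group state.

Among the single-group states in $U$, choose $e_k$ with the largest $f(e_k)$. Suppose that $F_j(e_k)>F_k(e_k)$ for some $j$. By (1),

$$(F(q)-F(q'))\cdot(q-q')\ge0. \tag{3}$$

So $F_j-F_k\ge F_j(e_k)-F_k(e_k)>0$ on the entire edge from $e_k$ to $e_j$. A launch inside this edge and near $e_k$ lies in $U$, and converges to $e_j$. The single-group state $e_j$ therefore lies in $\overline{T(U)}\subseteq U$. But $f(e_j)\ge F_j(e_k)>f(e_k)$, a contradiction. Thus $e_k$ is a Nash equilibrium.

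**Single survivor.** Put $\gamma_t=W_t/(\eta t)$ for $t\ge1$. By Lemma 1, $\gamma_t\le f(q^t)\le1$ and

$$(t+1)\gamma_{t+1}-t\gamma_t=f(q^t)+\Gamma_t/\eta.$$

Hence $\gamma_t$ is nondecreasing, with some limit $\gamma$. By telescoping, the nonnegative numbers $(f(q^t)-\gamma_t)+\Gamma_t/\eta$ have Cesàro mean zero. Along a set of times of density one, we therefore have

$$f(q^t)\to\gamma,\qquad \mathrm{KL}(p^{t-L}\|p^{t+1})\le\Gamma_t/w_L\to0.$$

The state $p^{t+1}$ is the exponential tilt of $p^{t-L}$ by $\eta(a^{t-L}+\dots+a^t)$. In a generic game there are finitely many such vectors, and each has distinct coordinates. Each tilt therefore fixes only the vertices. By compactness, $p^{t-L}$ approaches the set of vertices along our set of times. Shares change by a factor of at most $e^\eta$ per round, so $q^t$ does too.

The values $f(e_k)$ are distinct, so along these times $q^t$ converges to a single vertex $e_k$, with $f(e_k)=\gamma$. Near $e_k$, the oracle is the unique best classifier $h^*$ for group $k$. It follows that $x_j^t/(\eta t)\to\mathrm{acc}_j(h^*)$ for every $j$, now along all times.

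For $t\ge L$ we have $0\le\psi(x^t)-W_t\le\eta L$, and so $\max_j\mathrm{acc}_j(h^*)=\gamma=\mathrm{acc}_k(h^*)$. By genericity, every other group has strictly lower accuracy under $h^*$, and its share decays exponentially. ∎

### A.2 Two Groups

*Proof of Proposition 1.* Suppose that a trapping region $U$ contains no single-group state. Then no history in $U$ has a vertex as its current state. By compactness, the current states in $\overline{T(U)}$ are bounded away from the vertices. Thus $C=\overline{T^{L+1}(U)}$ is a compact subset of $U$ in the coordinates $z^t=\log(p_1^t/p_2^t)$. Choose $\delta>0$ with $C+\delta\mathbf 1\subseteq U$.

The dynamics are $z^{t+1}=z^t+\eta(F_1-F_2)(q^t)$, and $F_1-F_2$ is nondecreasing in $q_1$ by (3). So for histories $\omega,\omega'$ and any $c\ge0$, the entrywise inequality $\omega'\ge\omega+c\mathbf 1$ implies $T\omega'\ge T\omega+c\mathbf1$.

Take $\omega_0=\omega_0'\in C$, and let $\omega_{n+1}=T^{L+1}\omega_n$ and $\omega'_{n+1}=T^{L+1}(\omega'_n+\delta\mathbf1)$. Both sequences stay in $C$, yet $\omega_n'\ge\omega_n+n\delta\mathbf 1$. This contradicts the boundedness of $C$. ∎

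### A.3 From Convex Functions to Bayes Games

We construct cycles in the auxiliary system

$$x^{t+1}=x^t+\nabla g(v^t),\qquad v^t=\sum_sw_s\,\Pi(x^{t-s}). \tag{4}$$

Here $g:\mathbb R^d\to\mathbb R$ is smooth and convex, and $\Pi$ is either the identity or the coordinatewise exponential. The linearization along an orbit is

$$y^{t+1}=y^t+H_tr^t,\qquad r^t=\sum_sw_sP_{t-s}\,y^{t-s}, \tag{5}$$

where $H_t=\nabla^2g(v^t)$ and $P_t=D\Pi(x^t)$.

A *smoothed maximum* is a function $v\mapsto\mathbb E\max_{i\le n}\ell_i(v-\xi)$, where the $\ell_i$ are distinct affine functions and $\xi$ has a smooth, compactly supported density.

**Lemma 2 (Prescribing curvature).** *Consider finitely many affine functions and a finite set $Z\subset\mathbb R^d$. Suppose that at each $v\in Z$, a unique one of the functions, $\ell_v$, is largest. Let $H_v\succeq0$ be given, with $H_v=0$ whenever $\ell_v=\ell_{v'}$ for some other $v'\in Z$. Then there is a smooth convex $g$ with $\nabla g(v)=\nabla\ell_v$ and $\nabla^2g(v)=H_v$ on $Z$. Moreover, $g$ is a limit of smoothed maxima in $C^2$ on compact sets.*

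*Proof.* Let $\chi_\delta(s)$ equal $s^2/2$ for $0\le s\le\delta$, and $\delta s-\delta^2/2$ for $s>\delta$. For each $v\in Z$, add the convex function $\chi_\delta(\|H_v^{1/2}(\cdot-v)\|)$ to $\ell_v$. Let $g_0$ be the maximum of the resulting family.

The additions are $O(\delta)$ on $Z$. So for small $\delta$, near each $v\in Z$, the function $g_0$ is a quadratic with the required gradient and Hessian. Let $g$ be the convolution of $g_0$ with a smooth even density of small support. This changes each of these quadratics only by a constant.

Finally, $g_0$ is a locally uniform limit of finite maxima of its supporting affine functions. Convolving these maxima with the same density gives the approximation. ∎

**Lemma 3 (Realization).** *Let $g$ be a smoothed maximum of $\ell_1,\dots,\ell_n$, and let $A:\Delta^K\to\mathbb R^d$ be affine. Suppose $c>0$ satisfies $c|\ell_i(Aq-\xi)|\le\frac1{8n}$ for all $i$, all $q$, and all $\xi$ in the support. Then some Bayes game with $5n$ labels has $f(q)=\frac1{2n}+c\,g(Aq)$. At interior states, the component of $F(q)$ tangent to the simplex is the gradient of $f$.*

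*Proof.* Use $\xi$ as the feature in every group. In group $k$, give label $i\le n$ the conditional probability $\frac1{2n}+c\,\ell_i(Ae_k-\xi)$. These probabilities lie in $[\frac3{8n},\frac5{8n}]$. Divide the remaining mass equally among $4n$ further labels. Each receives at most $\frac5{32n}$, so none is ever optimal.

Since $A$ and the $\ell_i$ are affine, the Bayes accuracy of a mixture is as stated. By (1), the function $q'\mapsto f(q')-q'\cdot F(q)$ is minimized at $q'=q$, which gives the last claim. ∎

**Lemma 4 (Transfer).** *Let $g$ come from Lemma 2. Suppose (4) has a periodic orbit along which every solution of (5) is eventually zero. Then a Bayes game with $K=d+1$ groups has an attracting coexistence cycle of the same period in each of the following cases:*

1. *$\Pi=\exp$, and $\eta$ is sufficiently large.*
2. *$\Pi=\mathrm{id}$, and $\eta>0$ is arbitrary. Here the cycle can be placed arbitrarily close to the uniform state. If the zero history of (4) reaches the periodic orbit, the cycle attracts all launches near the uniform state.*

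*Proof.* The linearized return map is nilpotent, so an iterate of the return map is a strict contraction on a small ball around a point of the orbit. Perturbations that are small in $C^1$ on a large compact set preserve this contraction. They therefore preserve an attracting orbit of the same period, and the entry of any given trajectory into the ball.

We first replace $g$ by a nearby smoothed maximum, which we then fix. It remains to realize (4) with $\Pi$ replaced by maps $\Pi_\varepsilon$ that converge to $\Pi$ in $C^1$ on compact sets.

In case 1, number the groups $0,\dots,d$, and set

$$x_k=\log\frac{p_k}{\varepsilon p_0},\qquad Aq=\frac{(q_1,\dots,q_d)}\varepsilon,\qquad c=\frac\varepsilon\eta.$$

Then $Ap=\Pi_\varepsilon(x):=e^x/(1+\varepsilon\sum_je^{x_j})$. The quantities $c|\ell_i(Aq-\xi)|$ are $O(1/\eta)$, uniformly for $\varepsilon\le1$, so Lemma 3 applies for large $\eta$. It gives $\eta(F_k-F_0)(q)=\partial_kg(Aq)$, and (2) becomes (4) with $\Pi_\varepsilon$.

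In case 2, identify $\mathbb R^d$ isometrically with the zero-sum hyperplane of $\mathbb R^K$, and set

$$p\propto e^{\varepsilon x},\qquad Aq=\frac{Kq-\mathbf1}\varepsilon,\qquad c=\frac{\varepsilon^2}{K\eta}.$$

Then $\Pi_\varepsilon(x):=Ap$ converges to the identity. Now $c|\ell_i(Aq-\xi)|=O(\varepsilon/\eta)$, so Lemma 3 applies for small $\varepsilon$. The tangent component of $\eta F(q)$ is $\varepsilon\nabla g(Aq)$, and (2) again becomes (4) with $\Pi_\varepsilon$. ∎

We choose the Hessians using three elementary observations about (5).

- **Steering.** If $u\cdot r>0$, then $H=uu^\top/(u\cdot r)$ is positive semidefinite and $Hr=u$. A chosen solution can thus be given any increment whose inner product with $r^t$ is positive.
- **Waiting.** If $H_{t-L}=\dots=H_{t-1}=0$, every solution satisfies $y^{t-L}=\dots=y^t$. We call such a time $t$ *flat*. At a flat time, $r^t=\bar Py^t$, where $\bar P=\sum_sw_sP_{t-s}\succ0$.
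- **Turning.** At a flat time, a vector $a$ can be sent to a nonzero multiple of any vector $m$ with $m\cdot\bar Pa\ne0$. Choose $\lambda$ with $(\lambda m-a)\cdot\bar Pa>0$, and steer.

### A.4 Memories That Do Not Fade

For an $N$-periodic function $\phi:\mathbb Z\to\mathbb R$, write

$$R\phi(\sigma)=\sum_{s=0}^Lw_s\big(\phi(\sigma+s)-\phi(\sigma+s+1)\big)=\sum_{s=0}^{L+1}(w_s-w_{s-1})\,\phi(\sigma+s).$$

**Lemma 5 (Schedule).** *If $w$ is not fading, there exist $N\ge3L+4$ and an $N$-periodic $\phi$ such that $\phi(0)=0<\phi(\sigma)$ and $R\phi(0)>R\phi(\sigma)$ for all $0<\sigma<N$.*

*Proof.* Let $j\in\{1,\dots,L\}$ be the last index with $\alpha:=w_j-w_{j-1}>0$. Choose $N\ge3L+4$ so large that $\delta:=\frac L{w_L(N-2L-1)}\le\frac\alpha4$. We add three nonnegative periodic functions that vanish at zero.

Let $\phi_1$ be the indicator of $s\equiv j \pmod N$. Then $R\phi_1(0)=\alpha$, and $R\phi_1(\sigma)\le1$ for $1\le\sigma\le j$. By the choice of $j$, we have $R\phi_1(\sigma)\le0$ for $j<\sigma<N$.

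Define $\phi_2$ by $\phi_2(0)=0$ and

$$\phi_2(s+1)-\phi_2(s)=\begin{cases}0&0\le s\le L,\\ 1/w_L&L<s\le2L,\\ -\delta&2L<s<N.\end{cases}$$

These increments sum to zero. We have $R\phi_2(0)=0$, $R\phi_2(\sigma)\le-1$ for $1\le\sigma\le L$, and $R\phi_2\le\delta$ everywhere.

Let $\phi_3$ equal $\alpha/4$ on all nonzero residues, so that $|R\phi_3|\le\alpha/4$.

The sum $\phi=\phi_1+\phi_2+\phi_3$ satisfies $R\phi(0)\ge3\alpha/4$ and $R\phi(\sigma)\le\alpha/2$ for $0<\sigma<N$. ∎

*Proof of Theorem 2.* We use (4) with $\Pi=\exp$ and $d=2N$. The coordinates come in pairs $(k,k')$, indexed by $k\in\mathbb Z/N\mathbb Z$.

**The cycle.** For a large constant $M$, prescribe

$$x^t_k=-M\phi(t-k),\qquad x^t_{k'}=0,\qquad b^t=x^{t+1}-x^t.$$

As $M\to\infty$, the value $e^{x_k^t}$ tends to $1$ if $k\equiv t$, and to $0$ otherwise. Therefore

$$b^{t+\sigma}\cdot v^t/M\to R\phi(\sigma).$$

By Lemma 5, for large $M$ the function $v\mapsto b^t\cdot v$ is uniquely largest at $v^t$ among these $N$ linear functions. Lemma 2 then makes $(x^t)$ an orbit of (4), with any $N$-periodic choice of Hessians $H_t\succeq0$.

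**Cancelling perturbations.** Take each $H_t$ block diagonal, with one $2\times2$ block per pair. Then (5) splits into independent planar systems. Their matrices $P_t$ are time shifts of each other, so it suffices to treat $k=0$, where $P_t=\mathrm{diag}(e^{-M\phi(t)},1)$. We let this block of $H_t$ vanish except at times $L$, $L+1$, $2L+2$ and $3L+3$ modulo $N$. The times $L$, $2L+2$ and $3L+3$ are then flat.

Since $L\ge1$, the constant $c=(1-w_0)/2$ is positive. Put

$$y=(1,1),\qquad z=(1+3/w_L,\,-c),$$

and follow the solution with $y^L=y$. As $M\to\infty$, we have $r^L\to(w_L,1)$, so

$$(z-y)\cdot r^L\to2-c>0.$$

For large $M$ we can therefore steer to $y^{L+1}=z$. By time $L+1$, the peak at time $0$ has left the memory, and $r^{L+1}\to(0,\,1-w_0-w_0c)$. Hence

$$(-z)\cdot r^{L+1}\to c^2(2-w_0)>0,$$

and we can steer to $y^{L+2}=0$. Fix $M$ large enough for all these inequalities.

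The linear map $y^L\mapsto y^{L+2}$ now annihilates $y$. If this map is zero, set the remaining two Hessians to zero. Otherwise, its range is spanned by some $a\ne0$. Because $\bar P$ is diagonal, at time $2L+2$ we can turn $a$ onto a coordinate axis along which it has a nonzero entry. At time $3L+3$ we can turn that axis onto the line spanned by $y$.

The period map $y^L\mapsto y^{L+N}$ annihilates $y$ and has its range in the span of $y$. Its square is thus zero, and every solution of (5) is eventually zero. Case 1 of Lemma 4 completes the proof, with $K=2N+1$. ∎

### A.5 Three Groups

*Proof of Theorem 3.* We use (4) with $\Pi=\mathrm{id}$ on $\mathbb R^2=\mathbb C$, and apply case 2 of Lemma 4.

**The cycle.** Let $\hat w(z)=\sum_sw_sz^s$ and $\Lambda(z)=(z-1)\hat w(z)$. We look for a primitive $N$-th root of unity $\zeta$ with

$$N\ge3L+3,\qquad\Lambda(\zeta)\ne0,\qquad|\arg\Lambda(\zeta)|<\pi/N. \tag{6}$$

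Given such a root, prescribe $x^t=\zeta^t$ and $b^t=x^{t+1}-x^t$. Then $b^{t+\sigma}\cdot v^t=\mathrm{Re}(\zeta^\sigma\Lambda(\zeta))$ is uniquely largest at $\sigma\equiv0$. Lemma 2 makes $(x^t)$ an orbit, with any periodic choice of $H_t\succeq0$.

For a pure lag $L\ge2$, let $\mu=2L-1$ if $L$ is even, and $\mu=2L-3$ if $L$ is odd. Then $\mu\equiv3\pmod4$, and $\mu$ is coprime to $N=4L+2$. Take $\zeta=e^{i\theta}$ with $\theta=\mu\pi/(2L+1)\in(\pi/3,\pi)$. Condition (6) holds because

$$\Lambda(\zeta)=e^{i\mu\pi/2}\cdot2i\sin(\theta/2)=2\sin(\theta/2)=:\kappa>1.$$

For delayed pipelines, we discard two null sets of memories.

- We discard those for which $\hat w$ has a root on the unit circle. Such a root is shared with the reversed polynomial, which forces a nontrivial resultant to vanish.
- We discard those for which $\Lambda(e^{i\theta})$ is real at some $\theta\in(0,\pi)\cap\pi\mathbb Q$. For each such $\theta$, this is the linear condition $\sum_{s=2}^Lw_s\cos((s+\frac12)\theta)=0$. It is nontrivial, since $L\ge3$ and two consecutive cosines cannot both vanish.

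For any remaining memory, $\hat w$ has at least two roots in the open disk, counted with multiplicity, since $w_0=w_1=0$. By the argument principle and conjugation symmetry, its argument gains at least $2\pi$ along the upper semicircle. So a continuous branch of $\arg\Lambda(e^{i\theta})$ runs from $\pi/2$ to at least $3\pi$ as $\theta$ runs over $(0,\pi)$. At some $\theta$ it equals $2\pi$, and there $\theta/2\pi$ is irrational.

By Dirichlet's theorem, infinitely many reduced fractions $\mu/N$ lie within $N^{-2}$ of $\theta/2\pi$. The roots $\zeta=e^{2\pi i\mu/N}$ have $\arg\Lambda(\zeta)=O(N^{-2})$, so (6) holds for large $N$.

**Cancelling perturbations.** Here $P_t=I$. Let $m\ge2$ be the first index with $w_m>0$. Let $H_t$ vanish except at times $L$, $L+m$, $L+m+1$ and $3L+2$ modulo $N$. The times $L$ and $3L+2$ are flat. In this step, $e_1,e_2$ denote the standard basis of the plane. Follow the solution with $y^L=e_1$:

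- At time $L$, we have $r^t=e_1$. Steer by $(1,1)$.
- At time $L+m$, we still have $r^t=e_1$. Steer by $(1,-C)$, reaching $(3,1-C)$.
- At time $L+m+1$, we have $r^t=(1+w_m,w_m)$. For large $C$, steer by $(-3,C-1)$, reaching zero.

The map $y^L\mapsto y^{L+m+2}$ is

$$S=I+H_L+H_{L+m}+H_{L+m+1}(I+w_mH_L),$$

and $Se_1=0$. Adding a positive multiple of $e_2e_2^\top$ to $H_L$ preserves this. It also changes $e_1\cdot Se_2$, because $H_{L+m+1}$ has a nonzero off-diagonal entry. We may thus assume $e_1\cdot Se_2\ne0$, and turn $Se_2$ onto the span of $e_1$ at time $3L+2$. The period map now squares to zero. This proves everything except the claim about launches.

**Reaching the cycle.** Consider a pure lag, and let $n=4(L+1)$. Choose unit vectors $\nu_1,\dots,\nu_n$ such that

$$\nu_1=\dots=\nu_{L+1}=1,\qquad \nu_{n-j}=\zeta^{-j}\ \ (0\le j\le L),\qquad\nu_t\cdot\nu_{t+L+1}>0.$$

This is possible because each residue class modulo $L+1$ has three steps in which to rotate by at most $\pi$. For small $\rho>0$, prescribe the trajectory

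$$x^t=\begin{cases}0&t\le0,\\ t\rho^{n-L-1}&1\le t\le L+1,\\ \rho^{n-t}\nu_t&L+2\le t\le n,\\ \zeta^{t-n}&t\ge n.\end{cases}$$

Its first $L+1$ increments are equal. It therefore solves (4) provided that $\nabla g(x^t)=\beta_t:=x^{t+L+1}-x^{t+L}$ for all $t\ge0$. We claim that, for small $\rho$,

$$(\beta_t-\beta_r)\cdot(x^t-x^s)>0\qquad\text{whenever }0\le r,s<t<n. \tag{7}$$

As $\rho\to0$, the direction of $x^t-x^s$ tends to $\nu_t$. If $t\le n-L-1$, the direction of $\beta_t-\beta_r$ tends to $\nu_{t+L+1}$, which gives (7). Otherwise $\beta_t=\kappa\nu_t$. Each earlier slope is then either a different point on the circle of radius $\kappa$, or has norm at most $1+O(\rho)<\kappa$. Again (7) follows.

We now choose affine functions $\ell_0,\dots,\ell_{n-1}$, with slopes $\beta_t$, so that $\ell_t$ is uniquely largest at $x^t$. Start with $\ell_0(0)=0$. At step $t$, let $G=\max_{s<t}\ell_s$, and let $\ell_r$ attain this maximum at $x^t$. By (7), for all $s<t$,

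$$G(x^s)\ge G(x^t)+\beta_r\cdot(x^s-x^t)>G(x^t)+\beta_t\cdot(x^s-x^t).$$

We can therefore set $\ell_t(x^t)=G(x^t)+\tau$ for a sufficiently small $\tau\in(0,\rho)$. The points $x^0,\dots,x^{n-1}$ are $O(\rho)$ and the slopes are bounded, so all intercepts are $O(\rho)$.

The cycle requires slope $\kappa\zeta^j$ at the point $\zeta^j$. For $j=-1,\dots,-L$ these slopes are already present. For every other residue $j$, add the function $v\mapsto\kappa\zeta^j\cdot v-\sqrt\rho$. For small $\rho$, the added functions are not largest at any of $x^0,\dots,x^{n-1}$. Since all intercepts tend to zero, the function with slope $\kappa\zeta^j$ is uniquely largest at $\zeta^j$, for every $j$.

The only points that share a largest function are the pairs $x^{n-j},\zeta^{-j}$ with $1\le j\le L$. These points $\zeta^{-j}$ are the training points of the cycle at times $0,\dots,L-1$, where our Hessians vanish. We prescribe zero Hessians at $x^0,\dots,x^{n-1}$ as well. Lemma 2 now gives a function $g$ for which the zero history reaches the cycle, and Lemma 4 completes the proof. ∎

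### A.6 Generic Games

*Proof of Corollary 1.* Theorem 1 shows that the first statement implies the other two. Conversely, suppose $w$ is not fading. The game of Theorem 2 violates the second statement. Let $U$ be a trapping neighborhood of its cycle on which all shares are bounded away from zero. We approximate this game by a generic one.

Let $B\subseteq[0,1]^K$ be the closure of the set of accuracy vectors. At an interior state $q$, every maximizer of $q\cdot a$ over $a\in B$ has tangent component $\nabla f(q)$ and satisfies $q\cdot a=f(q)$. So $F(q)$ is the only maximizer.

Choose a finite set $B'\subset(0,1)^K$ whose entries are linearly independent over $\mathbb Q$, within Hausdorff distance $\delta$ of $B$. This set is the accuracy table of a generic game: let group $k$ be uniform on $\{k\}\times[0,1]$ with label $1$, and for $a\in B'$ let $h_a(k,\xi)=1$ exactly when $\xi\le a_k$.

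By compactness and uniqueness, maximizers over $B'$ converge to $F(q)$ as $\delta\to0$, uniformly on compact sets of interior states. For small $\delta$, the set $U$ is therefore a trapping region for the generic game too. Every group survives along every trajectory that starts in $U$, so the third statement fails. ∎
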